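# Automatic Continuity of Geodesic-Preserving Maps on Finite-Dimensional Hadamard Spaces and the Generalized Fermat–Torricelli Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

Geodesic-preserving (affine) maps replace linear operators in optimization over Hadamard spaces, and their continuity is normally assumed. We prove that every geodesic-preserving map from a locally finite-dimensional CAT(0) space into an arbitrary metric space is continuous. The domain need not be complete, locally compact or geodesically complete. If the target is also CAT(0), the map is Lipschitz, and it is bi-Lipschitz onto its image when injective. This answers a question of Bennett, Mooney and Spatzier for all locally finite-dimensional domains. In infinite dimension the answer is negative, even for a symmetric space without Euclidean factor. For a complete, locally finite-dimensional CAT(0) domain with extendable geodesics and a CAT(0) target, we also obtain a closed range theorem and a global error bound. These results are applied to the generalized Fermat–Torricelli problem.

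**Keywords:** Hadamard space, geodesic-preserving map, automatic continuity, metric regularity, generalized Fermat–Torricelli problem.

**Mathematics Subject Classification 2020:** 53C23, 46H40, 49J53, 90C25

## 1 Introduction

Fermat asked for the point of the plane whose total distance from three given points is least, and Torricelli found it. Later versions of the problem allow weights, more points, and convex sets in place of points [14]. Reich and Tuyen [16] placed the target sets in different Hilbert spaces, each reached through a bounded linear operator. Kundu, Paul and Choudhury [9] carried this model to Hadamard spaces. They minimize

$$f(x)=\sum_{i=1}^m\sum_{j=1}^{m_i}a_{ij}\operatorname{dist}(T_ix,Q_{ij}),\tag{1.1}$$

where each $T_i:X\to Y_i$ is assumed to be continuous and to satisfy

$$T_i((1-t)x\oplus ty)=(1-t)T_ix\oplus tT_iy,\qquad 0\le t\le 1.\tag{1.2}$$

The analogy with linear operators raises a basic question. A linear map on a finite-dimensional normed space is bounded and has closed range without any hypothesis. Does (1.2) have the same consequences? The linear proofs use a basis and the compactness of the unit sphere. A finite-dimensional Hadamard space, such as an $\mathbb R$-tree or a Euclidean building, may have no compact ball and no open subset that is a manifold. Geodesics in such spaces may branch, and in their convex subsets they may end.

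The question has also arisen in metric geometry, where maps satisfying (1.2) are called affine. Ohta [15] and Lytchak [12] described the affine maps from Riemannian manifolds into metric spaces. Lytchak and Schroeder [13] described the Lipschitz real affine functions on CAT($\kappa$) spaces. Bennett, Mooney and Spatzier [2] classified the *continuous* affine maps into CAT(0) spaces from a proper, geodesically complete CAT(0) space with a geometric group action. In their introduction they ask whether affine maps are always continuous. Lenze [11] studied the same class of domains with arbitrary metric targets. No novelty is claimed here for continuity on domains that are both locally compact and geodesically complete. Our purpose is to remove both assumptions.

The contributions are the following.

1. **Automatic continuity** (Theorem 3.3). Every geodesic-preserving map from a locally finite-dimensional CAT(0) space into any metric space is continuous. The proof needs only that geodesics are unique and vary continuously. If the target is CAT(0), it suffices that the domain be finite-dimensional near a single point.
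2. **Automatic Lipschitz bounds** (Theorem 4.2). A geodesic-preserving map from a locally finite-dimensional CAT(0) space into a CAT(0) space is Lipschitz, and bi-Lipschitz onto its image if injective. The Lipschitz bound extends to spaces with any upper curvature bound.
3. **Metric regularity** (Theorem 5.2). If the domain in item 2 is also complete and its geodesics extend, the map has closed range and satisfies a global linear error bound.
4. **Sharpness** (Section 7). Neither compactness nor the absence of a Euclidean factor can replace finite dimension. For general metric targets, continuity cannot be improved to Lipschitz continuity.

We use a known principle: geodesics can be extended inside the support of a top-dimensional homology class. See [4, Proposition II.5.12], [3], and the inner points of [13]. The new step is to maximize dimension only among those compact sets on which the possibly discontinuous map is already small. The Lipschitz bound then comes from an identity satisfied by the segments that the map stretches most.

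Section 2 collects the tools. Sections 3, 4 and 5 prove the first three results in turn. Section 6 returns to (1.1), and Section 7 contains the examples.

## 2 Preliminaries

Geodesics are minimizing and have constant speed. We write $[x,y]$ for a geodesic segment and $(1-t)x\oplus ty$ for its point with parameter $t$. A geodesic space is CAT(0) if

$$d^2(z,(1-t)x\oplus ty)\le(1-t)d^2(z,x)+td^2(z,y)-t(1-t)d^2(x,y)\tag{2.1}$$

for all $x,y,z$ and $t\in[0,1]$. A complete CAT(0) space is a **Hadamard space**. To avoid trivialities, the domain $X$ has at least two points.

### 2.1 Geodesic-Preserving Maps

**Definition 2.1.** A metric space has **continuous geodesics** if any two points are joined by a unique geodesic and $(x,y,t)\mapsto(1-t)x\oplus ty$ is continuous. It has the **geodesic extension property** if every nondegenerate segment lies in an isometric copy of $\mathbb R$.

**Definition 2.2.** A pseudometric $\rho$ on a geodesic space $X$ is **compatible** if

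$$\rho(\gamma(s),\gamma(t))=|s-t|\,\rho(\gamma(0),\gamma(1))$$

for every geodesic $\gamma:[0,1]\to X$ and all $s,t\in[0,1]$. A map $T$ from $X$ into a metric space is **geodesic-preserving** if $\rho(x,y):=d(Tx,Ty)$ is compatible.

No continuity is assumed. For uniquely geodesic spaces, Definition 2.2 is equivalent to (1.2). Every compatible pseudometric comes from a geodesic-preserving map, namely the map onto its metric quotient.

We shall often use the following observation. *The ratio of a compatible pseudometric to a compatible metric is the same on all nondegenerate subsegments of a segment.*

### 2.2 Angles and First Variation

Call a space **admissible** if it is CAT(0), or if it is a ball of radius less than $\pi/(4\sqrt\kappa)$ in a CAT($\kappa$) space with $\kappa>0$. Admissible spaces have continuous geodesics [4, Proposition II.1.4]. In such a space put

$$g_p(a,b):=d(p,a)\,d(p,b)\cos\angle_p(a,b),$$

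with value $0$ if $a=p$ or $b=p$. Here $\angle_p$ is the Alexandrov angle, so $g_p$ is symmetric.

**Lemma 2.3.** In an admissible space, write $a_\tau=(1-\tau)p\oplus\tau a$ and $b_\tau=(1-\tau)p\oplus\tau b$. Then:

- (i) $\frac{d}{d\tau}\big|_{0^+}d^2(a,b_\tau)=-2g_p(a,b)$;
- (ii) $\lim_{\tau\to0^+}\tau^{-2}d^2(a_\tau,b_\tau)=g_p(a,a)+g_p(b,b)-2g_p(a,b)$;
- (iii) for fixed $p$, the function $g_p$ is continuous;
- (iv) $d(p,\cdot)$ is not constant on any nondegenerate segment.

Parts (i)–(iii) follow from [4, II.3.6, II.3.1 and II.3.3]. Part (iv) follows from triangle comparison.

### 2.3 Dimension and Cohomology

**Definition 2.4.** A metric space is **finite-dimensional at $x$** if the compact subsets of some neighborhood of $x$ have uniformly bounded covering dimension. It is **locally finite-dimensional** if this holds at every point.

By Kleiner's theorem [8], this includes all Hadamard spaces of finite geometric dimension. Examples are $\mathbb R$-trees, Euclidean buildings, finite-dimensional Hadamard manifolds and CAT(0) cube complexes, and their finite products. The property passes to subsets.

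We write $H^k(K,A)$ for the integral Čech cohomology of a compact metric pair. It is homotopy invariant and has exact sequences of triples. We also need three standard properties [7, Chapters IX and X].

- **Excision.** For compact $K$ and $B$, restriction $H^k(K\cup B,B)\to H^k(K,K\cap B)$ is an isomorphism.
- **Continuity.** For a chain of compact sets $K_\nu\supseteq A$, we have $H^k(\bigcap_\nu K_\nu,A)=\varinjlim H^k(K_\nu,A)$.
- **Vanishing.** $H^k(K,A)=0$ if $k$ exceeds the covering dimension of $K$.

## 3 Membranes and Automatic Continuity

Throughout this section $X$ has continuous geodesics. Topological notions refer to its metric $d$.

**Definition 3.1.** A pair of compact sets $A\subsetneq K$ in $X$ is a **membrane** if, for every $u\in K\setminus A$ and every $z\in X\setminus\{u\}$, there is $a\in A$ with

$$u\in[z,a]\quad\text{and}\quad[u,a]\subseteq K.$$

A point is **regular** if it belongs to $K\setminus A$ for some membrane $(K,A)$.

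Thus every geodesic that reaches $K\setminus A$ can be continued inside $K$ as far as $A$. The next result produces membranes on which a given compatible pseudometric is small, although that pseudometric is not yet known to be continuous.

**Proposition 3.2.** Let $X$ be finite-dimensional at $x$, let $\rho$ be a compatible pseudometric, and let $\varepsilon>0$. Then there is a membrane $(K,A)$ with

$$\sup_{w\in K}\big(d(x,w)+\rho(x,w)\big)<\varepsilon.\tag{3.1}$$

*Proof.* Put $D=d+\rho$, which is compatible. Let $\mathcal K$ be the family of compact sets satisfying (3.1). After decreasing $\varepsilon$, the members of $\mathcal K$ have uniformly bounded dimension. Since $H^0(\{x\},\emptyset)\ne0$, there is a largest $k$ such that $H^k(K,A)\neq0$ for some compact pair with $K\in\mathcal K$.

Fix such a pair and a nonzero class $\alpha\in H^k(K,A)$. By the continuity property and Zorn's lemma, we may replace $K$ by a minimal compact set containing $A$ on which $\alpha$ remains nonzero. Thus $K\neq A$, and

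$$\alpha\text{ restricts to }0\text{ in }H^k(K',A)\text{ whenever }K'\text{ is compact and }A\subseteq K'\subsetneq K.\tag{3.2}$$

Fix $z\in X$ and put $h_t(w)=(1-t)w\oplus tz$. For $0<\eta<1$ define the compact sets

$$N=\bigcup_{0\le t\le\eta}h_t(K),\qquad B=h_\eta(K)\cup\bigcup_{0\le t\le\eta}h_t(A).$$

For $w\in K$, compatibility gives

$$D(w,h_t(w))=tD(w,z)\le t\big(\varepsilon+D(x,z)\big).$$

Since (3.1) is strict, $N\in\mathcal K$ for all sufficiently small $\eta$. We consider only such $\eta$.

*We claim that $K\subseteq B$.* Suppose not. Then (3.2) applies to $K'=K\cap B$. By exactness for the triple $(K,K\cap B,A)$, the class $\alpha$ comes from

$$H^k(K,K\cap B)\cong H^k(K\cup B,B).$$

The maximality of $k$ gives $H^{k+1}(N,K\cup B)=0$. Hence $H^k(N,B)\to H^k(K\cup B,B)$ is onto. It follows that $\alpha=\iota^*\beta$ for some $\beta\in H^k(N,B)$, where $\iota:(K,A)\to(N,B)$ is the inclusion.

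The maps $h_t$, $0\le t\le\eta$, form a homotopy of maps of pairs from $\iota$ to $h_\eta$. The latter factors through $(B,B)$. Therefore $\iota^*=0$ and $\alpha=0$, a contradiction. This proves the claim.

Now let $u\in K\setminus A$ with $u\ne z$, and put $w_0=u$. By the claim, each $w_j\in K$ satisfies one of the following:

- $w_j=h_t(a)$ for some $a\in A$ and $t\le\eta$, in which case we stop;
- $w_j=h_\eta(w_{j+1})$ for some $w_{j+1}\in K$, in which case we continue.

In the second case $d(z,w_{j+1})=d(z,w_j)/(1-\eta)$. As $K$ is bounded, the process stops, at a point $a_\eta\in A$.

By uniqueness of geodesics, $w_0,w_1,\dots,a_\eta$ lie in this order on $[z,a_\eta]$. Consecutive points are at most $\eta R$ apart, where $R=\max_Kd(z,\cdot)$. So $[u,a_\eta]$ lies within distance $\eta R$ of $K$.

Let $\eta\to0$ along a sequence for which $a_\eta\to a\in A$. Continuity of geodesics gives $u\in[z,a]$ and $[u,a]\subseteq K$. Since $z$ was arbitrary, $(K,A)$ is a membrane. ∎

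**Theorem 3.3.** Let $X$ have continuous geodesics, let $Y$ be any metric space, and let $T:X\to Y$ be geodesic-preserving.

- (i) $T$ is continuous at every point at which $X$ is finite-dimensional.

Suppose that $X$ is finite-dimensional at some point. Then:

- (ii) $T$ is bounded on bounded sets;
- (iii) if $X$ has the geodesic extension property, $T$ is Lipschitz;
- (iv) if $Y$ is CAT(0), $T$ is continuous on all of $X$.

*Proof.* Put $\rho(x,y)=d(Tx,Ty)$. Let $(K,A)$ be any membrane on which $\rho$ is bounded, and let $u\in K\setminus A$. We first make two observations.

Given $z\ne u$, choose $a\in A$ with $u\in[z,a]$. Then $\rho(u,z)/d(u,z)=\rho(u,a)/d(u,a)$. Hence

$$\rho(u,z)\le C\,d(u,z)\quad\text{for all }z\in X,\qquad C:=\frac{\sup_K\rho(u,\cdot)}{\operatorname{dist}(u,A)}.\tag{3.3}$$

In particular, $T$ is continuous at $u$.

Next let $x\ne u$, and choose $a\in A$ with $u\in[x,a]$. Write $u=(1-\tau)a\oplus\tau x$, where $0<\tau<1$. If $z_n\to x$, then $u_n:=(1-\tau)a\oplus\tau z_n\to u$. By (3.3) we have $\rho(u_n,u)\to0$, so

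$$\rho(a,z_n)=\tau^{-1}\rho(a,u_n)\longrightarrow\tau^{-1}\rho(a,u)=\rho(a,x).\tag{3.4}$$

(i). Let $X$ be finite-dimensional at $x$, let $z_n\to x$, and let $\varepsilon>0$. Take the membrane given by Proposition 3.2. If $u=x$, we are done by (3.3). Otherwise (3.4) gives

$$\limsup_n\rho(x,z_n)\le2\rho(a,x)<2\varepsilon.$$

As $\varepsilon$ is arbitrary, $Tz_n\to Tx$.

For the remaining parts, fix one membrane given by Proposition 3.2.

(ii). This follows from (3.3).

(iii). Let $c:\mathbb R\to X$ be a unit-speed geodesic line, and let $s$ be the speed of $T\circ c$. For $t>0$,

$$st=\rho(c(0),c(t))\le C\big(2d(u,c(0))+t\big).$$

Hence $s\le C$, and $T$ is $C$-Lipschitz.

(iv). Let $z_n\to x\neq u$, and let $m_n$ be the midpoint of $[x,z_n]$. Then $m_n\to x$. By (2.1) in $Y$, and by (3.4) applied to both sequences,

$$\tfrac14\rho^2(x,z_n)\le\tfrac12\rho^2(a,x)+\tfrac12\rho^2(a,z_n)-\rho^2(a,m_n)\longrightarrow0.\qquad∎$$

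## 4 Extremal Segments and Lipschitz Bounds

Without geodesic extension, (3.3) says nothing about short segments far from $u$. We now show that, for admissible targets, the largest stretch is the same at all regular points. The statement compares two maps, so that it gives lower bounds as well as upper bounds.

**Proposition 4.1.** Let $X$ be locally finite-dimensional with continuous geodesics. Let $T_1,T_2$ be geodesic-preserving maps from $X$ into admissible spaces, with $T_1$ injective. Put $\rho_i(x,y)=d(T_ix,T_iy)$ and

$$\Lambda(u)=\sup_{z\ne u}\frac{\rho_2(u,z)}{\rho_1(u,z)}.$$

Then the regular points are dense, the supremum is attained at each of them, and $\Lambda$ has the same value $L<\infty$ at all of them. Moreover, $\rho_2\le L\rho_1$ on $X\times X$.

*Proof.* Regular points are dense by Proposition 3.2. Both maps are continuous by Theorem 3.3. Write $g^i_p(a,b)=g_{T_ip}(T_ia,T_ib)$.

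**Step 1: extremal chords.** Let $(K,A)$ be a membrane and $u\in K\setminus A$. Every segment ending at $u$ extends to $A$, so $\Lambda(u)$ is the supremum of $\rho_2(u,\cdot)/\rho_1(u,\cdot)$ over $A$. This function is continuous on the compact set $A$. It therefore attains a finite maximum at some $a_0$.

Apply Definition 3.1 with $z=a_0$ to obtain $b\in A$, and then with $z=b$ to obtain $a\in A$. This gives

$$u\in[a,b]\subseteq K,\qquad\rho_2(a,b)=\Lambda(u)\rho_1(a,b).$$

We call $[a,b]$ an *extremal chord* at $u$.

**Step 2: $\Lambda$ is constant on every segment contained in $K\setminus A$.** Let $\gamma:[0,1]\to K\setminus A$ be a geodesic. Put $\lambda(t)=\Lambda(\gamma(t))$, and choose an extremal chord $[a_t,b_t]$ at $\gamma(t)$. The triangle inequality for $\rho_2$ gives

$$\lambda(t)\le\lambda(s)F_t(s),\qquad F_t(s):=\frac{\rho_1(a_t,\gamma(s))+\rho_1(\gamma(s),b_t)}{\rho_1(a_t,b_t)}.\tag{4.1}$$

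By compactness, the $\rho_1$-distance from $\gamma$ to $A$ is positive. Hence there is a constant $M$, independent of $s$ and $t$, such that

$$1=F_t(t)\le F_t(s)\le1+M|s-t|.$$

By (4.1), $\lambda$ is bounded and Lipschitz.

Let $A_0$ be a countable dense subset of $A$. For almost every $t\in(0,1)$, the function $\lambda$ and all the functions $s\mapsto\rho_1^2(a,\gamma(s))$ with $a\in A_0$ are differentiable at $t$. Fix such a $t$.

By Lemma 2.3(i) and (iii), the two one-sided derivatives of $\rho_1^2(a,\gamma(\cdot))$ at $t$ depend continuously on $a$. They therefore agree for every $a\in A$. Consequently $F_t$ is differentiable at $t$. Since $F_t$ has a minimum there, $F_t'(t)=0$.

By (4.1), the product $\lambda F_t$ also has a minimum at $t$. Thus $\lambda'(t)=0$. So $\lambda$ is constant.

**Step 3: an identity along extremal chords.** Let $p$ be regular, with membrane $(K,A)$, and put $\lambda=\Lambda(p)$. Let $I$ be a nondegenerate subsegment of an extremal chord at $p$ that contains $p$ and misses $A$. Define

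$$q=\lambda^2\rho_1^2-\rho_2^2.$$

Then $q=0$ on $I\times I$. By Step 2, $\Lambda=\lambda$ on $I$, so $q\ge0$ on $I\times X$. We claim that

$$q(y,b)=q(y',b)\qquad\text{for all }y,y'\in I,\ b\in X.\tag{4.2}$$

For $v,a,b\in X$, Lemma 2.3(i) gives

$$\beta_v(a,b):=\frac{d}{d\tau}\Big|_{0^+}q\big(a,(1-\tau)v\oplus\tau b\big)=-2\lambda^2g^1_v(a,b)+2g^2_v(a,b).\tag{4.3}$$

In particular, $\beta_v$ is symmetric.

For $y,y'\in I$, the function $q(y',\cdot)$ attains its minimum $0$ at $y$. Hence $\beta_y(y',b)\ge0$, and by symmetry $\beta_y(b,y')\ge0$.

Take $y'$ to be either endpoint of $I$. We find that the Lipschitz function $q(b,\cdot)$ on $I$ has a nonnegative derivative in both directions at every interior point. Its derivative therefore vanishes almost everywhere, which proves (4.2).

**Step 4: comparison of two regular points.** Let $u_0$ be any regular point, with membrane $(K',A')$, and put $L=\Lambda(u_0)$. Suppose that $\lambda>L$.

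Fix $y\in I\setminus\{u_0\}$ and extend $[y,u_0]$ a little way inside $K'$. This gives $u\ne u_0$ with

$$u_0\in[y,u],\qquad[u_0,u]\subseteq K'\setminus A'.$$

By Step 2, $\Lambda=L$ on $[u_0,u]$.

For $y'\in I$, put $y_\tau=(1-\tau)u\oplus\tau y$ and $y'_\tau=(1-\tau)u\oplus\tau y'$. By Lemma 2.3(ii),

$$\Delta_i:=\lim_{\tau\to0^+}\tau^{-2}\rho_i^2(y_\tau,y'_\tau)=g^i_u(y,y)+g^i_u(y',y')-2g^i_u(y,y').$$

For small $\tau$ the point $y_\tau$ lies on $[u_0,u]$. Therefore $\Delta_2\le L^2\Delta_1$.

On the other hand, (4.2) implies $\beta_u(y,\cdot)=\beta_u(y',\cdot)$. By symmetry,

$$\beta_u(y,y)=\beta_u(y,y')=\beta_u(y',y').$$

Substituting (4.3) gives $\Delta_2=\lambda^2\Delta_1$. Since $\lambda>L$, we conclude that $\Delta_1=0$.

But $\Delta_1\ge(\rho_1(u,y)-\rho_1(u,y'))^2$. Hence $\rho_1(u,\cdot)$ is constant on $I$. As $T_1(I)$ is a nondegenerate segment, this contradicts Lemma 2.3(iv).

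Thus $\Lambda(p)\le\Lambda(u_0)$ for any two regular points, and $\Lambda$ has a single value $L$ on them. The inequality $\rho_2(u,z)\le L\rho_1(u,z)$ extends from regular $u$ to all $u$ by density and continuity. ∎

**Theorem 4.2.** Let $X$ be a locally finite-dimensional CAT(0) space and $Y$ a CAT(0) space. Every geodesic-preserving map $T:X\to Y$ is Lipschitz, and its best Lipschitz constant is attained on a nondegenerate segment. If $T$ is injective, there are $0<c\le L<\infty$ such that

$$c\,d(x,y)\le d(Tx,Ty)\le L\,d(x,y)\qquad\text{for all }x,y\in X.$$

*Proof.* Apply Proposition 4.1 with $(T_1,T_2)=(\mathrm{id},T)$. For injective $T$, apply it also with $(T_1,T_2)=(T,\mathrm{id})$. ∎

In particular, two CAT(0) metrics with the same parametrized geodesics are bi-Lipschitz equivalent as soon as one of them is locally finite-dimensional. This is a nonlinear form of the equivalence of norms in finite dimension. There is also a uniform boundedness principle, which requires no completeness.

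**Corollary 4.3.** Let $X$ be a locally finite-dimensional CAT(0) space. Let $T_\nu:X\to Y_\nu$ be geodesic-preserving maps with $\sup_\nu d(T_\nu x,T_\nu y)<\infty$ for all $x,y$. Then the family is equicontinuous. If every $Y_\nu$ is CAT(0), the maps have a common Lipschitz constant.

*Proof.* The supremum is a compatible pseudometric, so Theorem 3.3(i) gives the first assertion.

If the second fails, choose members $T_n$ whose best Lipschitz constants exceed $4^n$. Fix $x_0\in X$, and form the $\ell^2$-product of the spaces $(Y_n,2^{-n}d)$ with base points $T_nx_0$. This product is CAT(0). The map $x\mapsto(T_nx)_n$ into it is well defined and geodesic-preserving, but it is not Lipschitz. This contradicts Theorem 4.2. ∎

**Corollary 4.4.** Let $X$ be a locally finite-dimensional geodesic space with curvature bounded above, and let $Y$ be a metric space with curvature bounded above. Then every geodesic-preserving map $T:X\to Y$ is Lipschitz.

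*Proof.* Small balls in both spaces are admissible. Theorem 3.3(i), applied to such balls, shows that $T$ is continuous. So $X$ is covered by admissible open balls $U$, each of which is mapped into an admissible ball.

By Proposition 4.1, the best Lipschitz constant $L_U$ of $T|_U$ is attained on a segment issuing from each point of a dense subset of $U$. It is therefore attained inside every nonempty open subset of $U$. Hence $L_U=L_{U'}$ whenever $U\cap U'\ne\emptyset$. By connectedness all these constants agree, and subdividing geodesics finishes the proof. ∎

## 5 Metric Regularity and Closed Range

To treat maps that are not injective, we factor out their fibres. The following lemma is a version of [2, Lemma 3.4] without local compactness.

**Lemma 5.1.** Let $X$ be a Hadamard space with the geodesic extension property, and let $T$ be a Lipschitz geodesic-preserving map on $X$.

- (i) For any fibres $F,F'$ of $T$, the function $\operatorname{dist}(\cdot,F)$ is constant on $F'$.
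- (ii) Some closed convex set $X_1\subseteq X$ meets every fibre in exactly one point.

*Proof.* The fibres are closed and convex. A geodesic line through two points of a fibre lies entirely in that fibre.

(i). Let $c$ be a ray in $F'$, and let $c'$ be the ray asymptotic to $c$ that starts at a point of $F$ [4, Proposition II.8.2]. Since $T$ is Lipschitz, $T\circ c'$ is bounded. It is therefore constant, so $c'$ lies in $F$.

Thus the convex function $\operatorname{dist}(\cdot,F)$ is bounded, and hence constant, on every line in $F'$. Any two points of $F'$ lie on such a line.

(ii). Fix $x_0\in X$. Let $F_0$ be its fibre and $P$ the metric projection onto $F_0$. The set $X_1=P^{-1}(x_0)$ is closed.

By (i) and the Sandwich Lemma [4, II.2.12], the convex hull of $F_0$ and any fibre $F$ is a product $F_0\times[0,h]$, with $F_0$ and $F$ as its two ends. Hence $X_1$ meets $F$ exactly in $(x_0,h)$.

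For a line $\ell\subseteq F_0$ through $x_0$, let $Z_\ell$ be the set of points that lie on a line parallel to $\ell$ and whose nearest point on $\ell$ is $x_0$. This set is convex [4, Theorem II.2.14]. The products above show that $X_1\subseteq Z_\ell$.

If $Pz\ne x_0$, then $z\notin Z_\ell$ for a line $\ell$ through $x_0$ and $Pz$. So $X_1=\bigcap_\ell Z_\ell$, which is convex. (If $F_0=\{x_0\}$, then $X_1=X$.) ∎

**Theorem 5.2.** Let $X$ be a locally finite-dimensional Hadamard space with the geodesic extension property. Let $T$ be a geodesic-preserving map from $X$ into a CAT(0) space. Then $T(X)$ is closed, and there is $M<\infty$ such that

$$\operatorname{dist}\big(z,T^{-1}(y)\big)\le M\,d(Tz,y)\qquad\text{for all }z\in X,\ y\in T(X).\tag{5.1}$$

*Proof.* By Theorem 4.2, $T$ is Lipschitz, so Lemma 5.1 applies. By Theorem 4.2 again, $T|_{X_1}$ is bi-Lipschitz onto its image. Hence $T(X)=T(X_1)$ is complete, and therefore closed.

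Choose $z_1,x_1\in X_1$ with $Tz_1=Tz$ and $Tx_1=y$. With $c$ the lower constant of $T|_{X_1}$, Lemma 5.1(i) gives

$$\operatorname{dist}(z,T^{-1}(y))=\operatorname{dist}(z_1,T^{-1}(y))\le d(z_1,x_1)\le c^{-1}d(Tz,y).\qquad∎$$

## 6 Application to the Generalized Fermat–Torricelli Problem

**Problem.** Let $X,Y_1,\dots,Y_m$ be Hadamard spaces. Let $C\subseteq X$ and $Q_{ij}\subseteq Y_i$ be nonempty, closed and convex, and let $a_{ij}>0$. Given geodesic-preserving maps $T_i:X\to Y_i$, minimize the function (1.1) over $C$.

Write $T=(T_1,\dots,T_m)$ for the induced map into the product $Y=\prod_iY_i$. In [9] the maps are assumed continuous, and existence of a minimizer is derived under a coercivity hypothesis on one of them. In finite dimension we can use either of the following conditions instead:

- **(a)** $T$ is injective on $C$;
- **(b)** $C=X$, and $X$ has the geodesic extension property.

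**Theorem 6.1.** Let $X$ be locally finite-dimensional. No continuity of the $T_i$ is assumed.

- (i) The function $f$ is convex and Lipschitz.
- (ii) Assume (a) or (b). If for each $i$ at least one $Q_{ij}$ is bounded, then $f$ attains its minimum on $C$.
- (iii) Assume (a) or (b). Suppose that $m_i=1$ and $Q_{i1}=\{y_i\}$ for every $i$, and that $S=\{x\in C:T_ix=y_i\text{ for all }i\}$ is nonempty. Then there is $\alpha>0$ such that $f\ge\alpha\operatorname{dist}(\cdot,S)$ on $C$. For $x_0\in C$ and $r_n\ge r>0$, the proximal point sequence
$$x_{n+1}=\operatorname*{argmin}_{x\in C}\Big[f(x)+\frac1{2r_n}d^2(x,x_n)\Big]$$
is constant and lies in $S$ for $n\ge\operatorname{dist}^2(x_0,S)/(r\alpha)^2$.

*Proof.* (i). The distance to a convex set is convex and 1-Lipschitz. Now use (1.2) and Theorem 4.2.

(ii). The set $T(C)$ is convex. It is closed by Theorem 4.2 in case (a), and by Theorem 5.2 in case (b). We have $f=\varphi\circ T$, where $\varphi$ is continuous, convex and coercive on $Y$. Such a function attains its minimum on $T(C)$ [1, Lemma 2.2.19].

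(iii). With $y=(y_1,\dots,y_m)$, we have $f(x)\ge(\min_ia_{i1})\,d(Tx,y)$. The growth bound follows from Theorem 4.2 or from (5.1).

The rest is the usual argument for weak sharp minima [5]. Put $e_n=\operatorname{dist}(x_n,S)$ and $s_n=d(x_n,x_{n+1})$. For $z\in S$, strong convexity of the proximal objective gives

$$2r_nf(x_{n+1})\le d^2(x_n,z)-d^2(x_{n+1},z)-s_n^2.$$

Taking $z=P_Sx_n$ yields $e_{n+1}^2\le e_n^2-s_n^2$. Taking $z=P_Sx_{n+1}$ yields $2r\alpha e_{n+1}\le2s_ne_{n+1}$.

So every step that ends outside $S$ lowers $e_n^2$ by at least $(r\alpha)^2$. Once $e_n=0$, we have $s_n=0$. ∎

## 7 Examples

A discontinuous linear functional shows that some hypothesis is needed in Theorem 3.3. One might expect a Euclidean factor to be the only obstruction when geodesics extend. The first example, modelled on singular traces, shows that it is not.

**Example 7.1.** Let $X$ consist of the positive invertible operators $A$ on a real, separable, infinite-dimensional Hilbert space for which $A-I$ is Hilbert–Schmidt. With the metric

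$$d(A,B)=\|\log(A^{-1/2}BA^{-1/2})\|_2,$$

it is a Hadamard space and a symmetric Hilbert manifold [6, 10]. Its geodesics are

$$G_t=A^{1/2}(A^{-1/2}BA^{-1/2})^tA^{1/2},\qquad t\in\mathbb R.$$

*This space carries a discontinuous affine function, although every continuous affine function on it is constant.* In particular, it has no Euclidean factor.

Choose a nonzero linear functional $\psi$ on the symmetric Hilbert–Schmidt operators that vanishes on those of trace class. Put $\phi(A)=\psi(A-I)$.

Write $\equiv$ for equality modulo the trace class. A product of two Hilbert–Schmidt operators is of trace class, and $(I+U)^t\equiv I+tU$ whenever $I+U\in X$. Hence

$$G_t-I\equiv(1-t)(A-I)+t(B-I),$$

so $\phi$ is affine. It is not identically zero, but it vanishes on the dense set of finite-rank perturbations of $I$. Thus it is discontinuous.

For the second claim, note first that affine functions on the hyperbolic plane are constant. They are Lipschitz by Theorem 3.3(iii), so the slope $\sigma(\xi)$ along a ray depends only on its ideal endpoint $\xi$. Any two distinct ideal points are joined by a line, so $\sigma(\xi)=-\sigma(\xi')$ for all $\xi\ne\xi'$. Three distinct points then force $\sigma=0$.

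Now let $\chi$ be continuous and affine on $X$, and fix an orthonormal basis $(e_j)$. The operators $\operatorname{diag}(e^{t_j})$ form a convex copy of $\ell^2$. On it, $\chi=\chi(I)+\sum_jc_jt_j$ for some $c\in\ell^2$.

The elements of $X$ that have determinant one on $\operatorname{span}(e_i,e_j)$ and act as the identity on its orthogonal complement form a rescaled hyperbolic plane. Therefore $c_i=c_j$ for all $i,j$, and so $c=0$. Every element of $X$ is diagonal in some orthonormal basis, so $\chi$ is constant.

**Example 7.2.** Compactness cannot replace finite dimension. The set

$$X=\Big\{x\in\ell^2:\sum_jj|x_j|\le1\Big\}$$

is a compact Hadamard space. The affine function $\sum_jjx_j$ equals $1$ at the points $e_j/j$, which converge to $0$.

**Example 7.3.** Theorem 4.2 fails for general metric targets. For $n\geq1$ let

$$S_n=\{(r\cos\theta,r\sin\theta):0\le r\le1/n,\ |\theta|\le1/n\}.$$

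Gluing these sectors at their apexes gives a compact two-dimensional Hadamard space $X$. Form $Y$ in the same way, but measure distances in $S_n$ by the norm

$$\|v\|_n=\max\{|v|,\ |v_2|/\sin(1/n)\}.$$

Distances to the apex are unchanged, and straight segments are geodesics for every norm. So the identity $X\to Y$ is geodesic-preserving. It stretches vertical segments of $S_n$ by $1/\sin(1/n)$, and hence is not Lipschitz.

**Example 7.4.** The geodesic extension property cannot be dropped from (5.1). Let $X$ be the closed unit disc, let $T(x_1,x_2)=x_1$, and let $y=1$. At $z=(\cos\theta,\sin\theta)$ with $\theta\to0^+$, the left side of (5.1) has order $\theta$, while $d(Tz,y)$ has order $\theta^2$.

## 8 Conclusions and Remarks

On a locally finite-dimensional CAT(0) space, preserving geodesics forces continuity for every target, and Lipschitz continuity for CAT(0) targets. For such domains the continuity assumption in [9] is redundant, and the Lipschitz assumption in the structure theorem of [13] holds automatically.

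The infinite-dimensional case is not classified here. By Theorem 3.3(iv), a CAT(0) space that admits a discontinuous geodesic-preserving map into a CAT(0) space must be infinite-dimensional at every point. Example 7.1 shows that such maps can exist without a Euclidean factor. We do not know whether they can exist on a complete CAT($-1$) space.

## References

[1] Bačák, M.: Convex Analysis and Optimization in Hadamard Spaces. De Gruyter (2014)

[2] Bennett, H., Mooney, C., Spatzier, R.: Affine maps between CAT(0) spaces. Geometriae Dedicata, 180, 1–16 (2016)

[3] Bestvina, M., Kleiner, B., Sageev, M.: Quasiflats in CAT(0) 2-complexes. Algebraic & Geometric Topology, 16, 2663–2676 (2016)

[4] Bridson, M. R., Haefliger, A.: Metric Spaces of Non-Positive Curvature. Springer (1999)

[5] Burke, J. V., Ferris, M. C.: Weak sharp minima in mathematical programming. SIAM Journal on Control and Optimization, 31, 1340–1359 (1993)

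[6] Duchesne, B.: Infinite-dimensional nonpositively curved symmetric spaces of finite rank. International Mathematics Research Notices, 2013(7), 1578–1627 (2013)

[7] Eilenberg, S., Steenrod, N.: Foundations of Algebraic Topology. Princeton University Press (1952)

[8] Kleiner, B.: The local structure of length spaces with curvature bounded above. Mathematische Zeitschrift, 231, 409–456 (1999)

[9] Kundu, K., Paul, D., Choudhury, B. S.: Proximal point algorithms in Hadamard spaces and generalized Fermat-Torricelli problem. Research Square preprint, doi:10.21203/rs.3.rs-11265019/v1 (2026)

[10] Larotonda, G.: Nonpositive curvature: a geometrical approach to Hilbert–Schmidt operators. Differential Geometry and its Applications, 25, 679–700 (2007)

[11] Lenze, D.: Characterization of higher rank via affine maps. arXiv:2504.06456 (2025)

[12] Lytchak, A.: Affine images of Riemannian manifolds. Mathematische Zeitschrift, 270, 809–817 (2012)

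[13] Lytchak, A., Schroeder, V.: Affine functions on CAT(κ)-spaces. Mathematische Zeitschrift, 255, 231–244 (2007)

[14] Mordukhovich, B., Nam, N. M.: Applications of variational analysis to a generalized Fermat-Torricelli problem. Journal of Optimization Theory and Applications, 148, 431–454 (2011)

[15] Ohta, S.: Totally geodesic maps into metric spaces. Mathematische Zeitschrift, 244, 47–65 (2003)

[16] Reich, S., Tuyen, T. M.: The generalized Fermat-Torricelli problem in Hilbert spaces. Journal of Optimization Theory and Applications, 196, 78–97 (2023)
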